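# Chebyshev Cutting Methods for Markov Decision Processes with Few Transitions per Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large Markov decision processes (MDPs) are often solved by sampling $K$ constraints of the approximate linear program (ALP) and estimating each from $N$ transitions. The usual guarantee has order $\sqrt{\log K/N}$, so it worsens as constraints are added. We determine the best accuracy that these data allow. Let $H$ be the effective horizon, $C$ the concentrability coefficient of an optimal policy, and $L=\min\{N,\log K\}$. Suppose that $d$ basis functions span the optimal value function and that $K$ exceeds a fixed polynomial in $d,C,N$. We prove that the minimax error for the optimal value is, up to universal constants,

$$\min\Big\{H,\ \frac{\log^2C}{L^2}\Big(\sqrt{\frac{H^3L}{N}}+\frac{H^2L}{N}\Big)\Big\}.$$

With enough constraints, the error therefore decays as $N^{-2}$. We also determine the minimax constraint violation of a general ALP, without realizability or nondegeneracy. One cutting-plane algorithm attains both rates.

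## 1. Introduction

Reinforcement learning (RL) in large state spaces relies on function approximation. A classical approach restricts the linear program (LP) of an MDP to the span of a few basis functions and keeps a random sample of its constraints (de Farias and Van Roy 2003, 2004). When the transition kernel is unknown, the sampled constraints must also be estimated.

Jiang, Ye and Zong (2025) study this two-level procedure. They sample $K$ constraints, observe $N$ transitions for each, and solve the empirical LP to identify a basis. Their gap-independent guarantee has order $\sqrt{\log K/N}$, with instance-dependent constants. Their experiment, however, identifies the basis with $K=12{,}000$ and $N=10$, where no single constraint is estimated accurately. This suggests a question: *how far can many constraints make up for few transitions per constraint?* We answer it with matching upper and lower bounds.

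### 1.1. Main Results and Contributions

For a discount factor $\gamma$ and a parameter $C\ge4$, put

$$H=\frac1{1-\gamma},\qquad L=\min\{N,\log K\},\qquad \kappa=\frac{\log^2C}{L^2},$$

$$\epsilon_{\rm LP}=\kappa H\sqrt{\frac LN},\qquad \epsilon_{\rm val}=\kappa\Big(\sqrt{\frac{H^3L}{N}}+\frac{H^2L}{N}\Big). \tag{1}$$

Without $\kappa$, these expressions have the familiar Hoeffding and Bernstein forms. The factor $\kappa$ is the gain from pooling information across constraints.

**Optimal constraint violation.** We find weights that lose at most $H/K$ in the ALP objective. Their average violation over the worst $1/C$ fraction of all constraints is $O(\epsilon_{\rm LP})$ (Theorem 1). The rate $\min\{1,\epsilon_{\rm LP}\}$ is minimax optimal (Theorem 3).

**Optimal value estimation.** Under realizability and single-policy concentrability, the same weights estimate the optimal value to within $O(\epsilon_{\rm val})$ (Theorem 2). The rate $\min\{H,\epsilon_{\rm val}\}$ is optimal in all of $K,N,C,H$. In particular, when $K$ is unrestricted, $\Theta(H\log C/\sqrt\epsilon)$ transitions per constraint are necessary and sufficient for a small error $\epsilon$.

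**Comparison to Jiang, Ye and Zong (2025).** Their Theorem 3 assumes nondegeneracy and controls every sampled constraint. We assume no nondegeneracy and control all but a $1/C$ fraction of the full constraint set. For fixed $C$, our rate is smaller by a factor $\log^2K$ when $\log K\le N$, and it reaches $N^{-2}$ at $\log K=N$. Their $\widetilde O(1/N)$ resolving bound concerns the expectation of the output. Our bounds concern the realized output.

The saving is in transitions per constraint, not in the total number of queries. The $N^{-2}$ regime requires exponentially many constraints, and our lower bound shows that this is unavoidable.

### 1.2. Related Works

**LP methods and value realizability.** Lakshminarayanan et al. (2018) replace the ALP constraints by fixed nonnegative combinations. Offline LP methods learn such combinations from a supplied class that contains a density ratio (Zhan et al. 2022, Ozdaglar et al. 2023). We compute the combinations from repeated transitions and need no such class.

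With one transition per pair, realizability of action values and concentrability do not suffice for sample-efficient learning (Foster et al. 2022). Two transitions permit unbiased estimation of a squared Bellman residual (Baird 1995; see also Duan et al. 2021). Our lower bound shows that, when only the optimal *state* value is realizable, no fixed number of transitions per sampled pair gives uniform consistency. Weisz et al. (2021) use products of residual estimates under this realizability assumption, with adaptive access to all of a few actions. Our horizon dependence adapts the total-variance argument of Azar et al. (2013).

**Polynomial methods.** Lasserre (2011) detects sign violations with squared polynomial weights, and de Klerk and Laurent (2020) establish the inverse-square dependence on the degree. The same Chebyshev effect underlies the Lanczos bound of Kuczyński and Woźniakowski (1992). Combining a pilot sample with an unbiased polynomial estimate is standard in functional estimation (Cai and Low 2011).

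Vinayak et al. (2019) learn the distribution of the biases of $K$ coins, each tossed $N$ times, at the Wasserstein rate $(NL)^{-1/2}$. For fixed $C$, the one-sided nature of our problem gains a further factor $L$. Our lower bound builds on the moment-matching priors of Juditsky and Nemirovski (2002). Blanchard et al. (2018) use those priors to test an orthant under Gaussian noise. Their lower bound already contains a factor $(\log K)^{-3/2}$, while their upper bound does not.

Our contribution is to turn polynomial tests into valid, variance-adaptive linear cuts, and to obtain matching rates for the ALP, including the dependence on $C$ and $H$.

## 2. Preliminaries

Consider a finite MDP of arbitrary size, with discount factor $\gamma\in[1/2,1)$ and initial distribution $\mu$. Action sets may depend on the state. Each state-action pair $k=(s,a)$ has a known cost $c(k)\in[0,1]$ and an unknown transition law $P(\cdot\mid k)$. We write $V^\pi$ for the discounted cost of a policy, $\pi^*$ for a deterministic optimal policy, and $V^*=V^{\pi^*}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

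**Assumption 1 (Sampled constraints).** We observe $K$ independent pairs from a distribution $\psi$. For each draw $k$, we observe $N\ge2$ independent next states from $P(\cdot\mid k)$.

### 2.1. Approximate Linear Programming

Let $V_x(s)=\phi(s)^\top x$ for $x\in\mathbb R^d$. The $d$ known basis functions are linearly independent, and their span contains the constants. By John's theorem, we may choose coordinates so that

$$\|x\|_2/\sqrt d\le\|V_x\|_\infty\le\|x\|_2. \tag{2}$$

Define the sampled residual and its first two moments by

$$Z_x=V_x(s)-\gamma V_x(s')-c(k),\qquad \theta_x(k)=\mathbb E[Z_x\mid k],\qquad v_x(k)=\mathbb E[Z_x^2\mid k].$$

With $r=\sum_s\mu(s)\phi(s)$, the ALP is

$$V^{\rm ALP}=\max\{r^\top x:\ \theta_x(k)\le0\ \text{for all }k,\ \ \|V_x\|_\infty\le H\}. \tag{3}$$

The norm constraint plays the role of the bounding set of de Farias and Van Roy (2004).

Let $\varepsilon_{\rm app}=\min_x\|V_x-V^*\|_\infty$. *Realizability* means $\varepsilon_{\rm app}=0$. The usual shift argument gives

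$$V^{\rm ALP}\ge V^*(\mu)-2H\varepsilon_{\rm app}. \tag{4}$$

Indeed, if $\varepsilon_{\rm app}\le1/2$, subtract $(2H-1)\varepsilon_{\rm app}$ from a best approximation. The result is feasible and lies between $V^*-2H\varepsilon_{\rm app}$ and $V^*$. If $\varepsilon_{\rm app}>1/2$, use $x=0$.

Let $\rho^\pi$ be the normalized discounted occupancy measure of $\pi$ started from $\mu$, and put $\rho^*=\rho^{\pi^*}$. For every function $f$, telescoping gives

$$\mathbb E_{\rho^\pi}[f(s)-\gamma f(s')]=\mathbb E_\mu[f]/H,\qquad\text{and hence}\qquad r^\top x-V^\pi(\mu)=H\,\mathbb E_{\rho^\pi}[\theta_x]. \tag{5}$$

### 2.2. Constraint Violation for Large State Spaces

A sample cannot control every constraint. Writing $\theta^\pm=\max\{\pm\theta,0\}$, we measure infeasibility by

$$\mathrm{Viol}_C(x)=\max\{\mathbb E_\rho[\theta_x^+]:\ \rho\text{ is a probability distribution with }\rho\le C\psi\}.$$

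This is the average violation over the worst $1/C$ fraction of constraints under $\psi$. In particular, $\psi\{\theta_x>\mathrm{Viol}_C(x)\}\le1/C$.

## 3. Constraint Aggregation

Every nonnegative combination of ALP constraints is a valid inequality. Given a candidate $z$, we seek a combination that $z$ violates unless it is nearly feasible.

### 3.1. Chebyshev Multipliers

Let $m$ be odd, let $T_m$ be the Chebyshev polynomial of degree $m$, and put $\lambda_j=\sin^2(\pi j/m)$. Comparing roots and leading coefficients gives

$$Q(y):=\frac{T_m(1+2y)-1}{2}=4^{m-1}y\prod_{j=1}^{m-1}(y+\lambda_j). \tag{6}$$

The product over $j$ is nonnegative for every real $y$, since $\lambda_j=\lambda_{m-j}$. Moreover,

$$Q(y)\ge-1\ \ (-1\le y\le0),\qquad |Q(y)|\le|4y|^m\ \ (y\le-1),$$

$$Q(y)=\sinh^2(m\operatorname{arsinh}\sqrt y)\ \ (y\ge0). \tag{7}$$

Suppose that we multiply each scaled residual $y$ by the nonnegative number $Q(y)/y$. A satisfied constraint with $y\ge-1$ then contributes at least $-1$. A violation of order $(\log C/m)^2$ already contributes more than $C$. We estimate this multiplier by using an independent batch of transitions for each factor in (6), and we choose the scale from a pilot sample.

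Put $\mathcal X=\{x:\|V_x\|_\infty\le2H\}$ and $B=4H$, so that $|Z_x|\le B$ on $\mathcal X$. For $K\ge e^8$, set

$$m=\text{the largest odd integer at most }\min\{N/2,\tfrac18\log K\},\qquad b=\lfloor N/(2m)\rfloor .$$

Then $m\asymp L$ and $b\asymp N/L$.

Fix $z\in\mathcal X$ and a sampled pair. Let $\hat\theta$ and $\hat v$ be the averages of $Z_z$ and $Z_z^2$ over its first $mb$ transitions. Divide the next $mb$ transitions into $m$ batches of size $b$. Let $Y_j(x)$ be the average of $Z_x$ over batch $j$, which is an affine function of $x$. Define

$$\hat\omega=\sqrt{\hat v/b}+B/b,\qquad w=24(|\hat\theta|+\hat\omega),$$

$$W_z=\frac{4^{m-1}}{w}\prod_{j=1}^{m-1}\Big(\frac{Y_j(z)}w+\lambda_j\Big)+\frac{e^{2m}}B\mathbf 1\{\hat\theta>6\hat\omega\}. \tag{8}$$

The first term detects violations below the noise level. The second detects violations that are already visible in the pilot sample.

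### 3.2. Validity and Detection Guarantee

For the analysis, define the following functions of $k$:

$$\omega_z=\sqrt{v_z/b}+B/b,\qquad \xi_z=\frac m5\sqrt{\frac{\theta_z^+}{\theta_z^++\omega_z}},\qquad \zeta_z=\theta_z\mathbf 1\{\theta_z\ge14\omega_z\}.$$

**Lemma 1.** *For every $z\in\mathcal X$ and every pair $k$:*

*(a) $\mathbb E[W_z\mid k]\ge0$.*

*(b) $B^2\,\mathbb E[W_z^2\mid k]\le N^2\sqrt K$.*

*(c) $\displaystyle\theta_z(k)\,\mathbb E[W_z\mid k]\ge\frac18e^{\xi_z(k)}+\frac{e^{2m}}{2B}\zeta_z(k)-6$.*

A realized multiplier may be negative. Part (a) shows that the aggregated inequality is nevertheless valid in expectation.

## 4. Our Formal Algorithm

We use these inequalities as cuts in the ellipsoid method, with a fresh block of constraints in each round.

**Algorithm 1 (Chebyshev cutting).**

1. Set $J=\lceil8d^2\log K\rceil$ and $n=\lfloor K/J\rfloor$. Form $J$ disjoint blocks of $n$ sampled pairs. Let $E_1$ be the ball of radius $2H\sqrt d$ about the origin.
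2. For $t=1,\dots,J$, let $z$ be the center of $E_t$ and do the following.
   - If $z\notin\mathcal X$, retain a half-space through $z$ that contains $\mathcal X$.
   - If $z\in\mathcal X$, form the affine function
   $$G_t(x)=\frac1n\sum_{i\in\text{block }t}W_{z,i}\,Y_{m,i}(x).$$
   If $G_t(z)\le1$, *accept* $z$ and retain $\{x:r^\top x\ge r^\top z\}$. Otherwise retain $\{x:G_t(x)\le G_t(z)\}$, leaving the loop if $G_t$ is constant.
   - Let $E_{t+1}$ be the smallest ellipsoid containing the retained half of $E_t$.
3. Output the accepted point $\hat x$ with the largest objective, or $0$ if no point was accepted.

The algorithm uses neither $\psi$ nor $C$. Normalizing as in (2) and separating from $\mathcal X$ involve only the known basis functions. Apart from these two tasks, it takes $O(KNd+d^4\log K)$ arithmetic operations.

**Lemma 2.** *There is a universal constant $K_0$ such that the following holds for $K\ge K_0(dN)^{10}$. With probability at least $1-K^{-1/20}$, the output lies in $\mathcal X$ and satisfies*

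$$r^\top\hat x\ge V^{\rm ALP}-H/K,\qquad \mathbb E_\psi[e^{\xi_{\hat x}}]\le60,\qquad \mathbb E_\psi[\zeta_{\hat x}]\lesssim HK^{-1/4}. \tag{9}$$

The exponential moment in (9) is the reason that the error depends only logarithmically on $C$.

## 5. Minimax Sample Complexity per Constraint

For the upper bounds, assume

$$C\ge4,\qquad K\ge K_0(dCN)^{10}. \tag{10}$$

They all hold on the event of Lemma 2.

**Theorem 1.** *Under Assumption 1 and (10), with probability at least $1-K^{-1/20}$,*

$$V^{\rm ALP}-r^\top\hat x\le H/K,\qquad \mathrm{Viol}_C(\hat x)\lesssim\epsilon_{\rm LP}.$$

Combining Theorem 1 with (5) would give a value error of $H\epsilon_{\rm LP}$. The next theorem improves on this, because the scale $w$ adapts to the variance of each constraint.

**Theorem 2.** *Suppose in addition that $\rho^*\le C\psi$. On the same event,*

$$|r^\top\hat x-V^*(\mu)|\le O(\epsilon_{\rm val})+2H\varepsilon_{\rm app}.$$

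The approximation error is not amplified by $C$ or $d$. There is also a guarantee for the greedy policy $\hat\pi(s)\in\arg\max_a\theta_{\hat x}(s,a)$. As in Jiang, Ye and Zong (2025, Corollary 3), the greedy step uses the true kernel. Here it is applied to the realized output.

**Corollary 1.** *In the setting of Theorem 2, suppose that the state marginals satisfy $\rho^{\hat\pi}(s)\le D\rho^*(s)$ for all $s$. Then*

$$V^{\hat\pi}(\mu)-V^*(\mu)\lesssim D(\epsilon_{\rm val}+H\varepsilon_{\rm app}).$$

Theorems 1 and 2 cannot be improved, even with two basis functions and a known $\psi$.

**Theorem 3.** *Let $H\ge2$, $N\ge2$, $C\ge4$ and $K\ge5C$. For every algorithm that uses the data of Assumption 1, the following hold.*

*(a) There is an instance with $d=2$ on which, with probability at least $2/5$, its output $\hat x$ satisfies*

$$\max\{(V^{\rm ALP}-r^\top\hat x)/H,\ \mathrm{Viol}_C(\hat x)\}\gtrsim\min\{1,\epsilon_{\rm LP}\}.$$

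*(b) There is a realizable instance with $d=2$ and $\rho^*\le C\psi$ on which, with probability at least $2/5$, its estimate of $V^*(\mu)$ has error $\gtrsim\min\{H,\epsilon_{\rm val}\}$.*

*If $C\ge3\log^2(20K)$, both statements also hold for algorithms that adaptively query a generative model at up to $K$ pairs, at most $N$ times each.*

The output $x=0$ has loss at most $1$ in (a) and at most $H$ in (b). Thus the three theorems determine both minimax rates throughout the range (10).

For $K\ge e^N$, we have $\epsilon_{\rm val}\asymp H^2\log^2C/N^2$. A lower bound for large $K$ also applies to smaller $K$, since data can be discarded. This gives the number of transitions needed per constraint.

**Corollary 2.** *Let $\epsilon/H$ be below a small universal constant, and let $K$ be unrestricted. Over realizable instances with at most $d$ basis functions ($d\ge2$) and $\rho^*\le C\psi$, estimating $V^*(\mu)$ to within $\epsilon$ with probability $2/3$ requires, and is possible with,*

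$$N\asymp\frac{H\log C}{\sqrt\epsilon}$$

*transitions per constraint.*

The empirical LP behaves very differently. For every fixed $N$, its worst-case value error is at least $H/3$ as $K\to\infty$; see the end of Appendix E.

## 6. Concluding Remarks

Additional noisy constraints improve the attainable accuracy of the ALP until $\log K$ reaches $N$. Beyond that point, the error stays at order $N^{-2}$, because $N$ transitions reveal only $N$ moments of the distribution of the residuals $\theta_x(k)$. We have not optimized the constants or the exponent in (10), and we make no claim about numerical performance. Our results do not determine the rate below the threshold (10), or the value estimation rate with adaptive queries when $C<3\log^2(20K)$.

## Appendix A. Proof of Lemma 1

Fix $z$ and $k$, and drop them from the notation. Write $W=W^{(1)}+W^{(2)}$ for the two terms of (8). Put $\alpha=|\theta|+\omega$ and $U=4\alpha/w$.

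**The pilot sample.** We use two standard bounds for the average $\bar X$ of $\ell$ independent copies of $X$ (Boucheron et al. 2013, Chapter 2). Each fails with probability at most $e^{-t}$.

- If $X-\mathbb EX\le M$, then $\bar X-\mathbb EX\le\sqrt{2t\operatorname{Var}(X)/\ell}+Mt/(3\ell)$.
- If $X\ge0$, then $\mathbb EX-\bar X\le\sqrt{2t\,\mathbb EX^2/\ell}$.

Take $\ell=mb$ and $t=um$, where $u\ge1$. Apply the first bound to $\pm Z$ and the second to $Z^2$, using $\mathbb EZ^4\le B^2v$. With probability at least $1-3e^{-um}$,

$$|\hat\theta-\theta|\le\sqrt{2uv/b}+\frac{2uB}{3b},\qquad v\le\hat v+B\sqrt{2uv/b}.$$

The second inequality implies $\sqrt v\le\sqrt{\hat v}+B\sqrt{2u/b}$. Substituting, we obtain

$$|\hat\theta-\theta|\le3u\hat\omega,\qquad \omega\le3u\hat\omega. \tag{11}$$

On this event $\alpha\le6u(|\hat\theta|+\hat\omega)=uw/4$. Therefore

$$\mathbb P(U>u)\le3e^{-um}\qquad(u\ge1). \tag{12}$$

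Jensen's inequality also gives

$$\mathbb E\hat\omega\le\omega,\qquad \mathbb E|\hat\theta-\theta|\le\omega,\qquad \mathbb Ew\le48\alpha. \tag{13}$$

**Part (a).** The batches are independent of each other and of the pilot sample. Hence

$$\mathbb E[W^{(1)}\mid\text{pilot}]=\frac{4^{m-1}}w\prod_{j=1}^{m-1}(\theta/w+\lambda_j)\ge0.$$

Since $W^{(2)}\ge0$, part (a) follows. By (6), we also obtain $\theta\,\mathbb EW^{(1)}=\mathbb EQ(\theta/w)$.

**Part (b).** We have $\mathbb EY_j^2\le\theta^2+v/b\le\alpha^2$ and $w\ge24B/b$. By independence,

$$B^2\,\mathbb E[(W^{(1)})^2\mid\text{pilot}]\le(b/24)^2(4+U)^{2m}.$$

Using (12) and $\sum_{i\ge1}(5+i)^2e^{-i}<26$, we get

$$\mathbb E(4+U)^{2m}\le25^m+3\sum_{i\ge1}\big((5+i)^2e^{-i}\big)^m\le4\cdot26^m\le4e^{4m}.$$

Consequently $B(\mathbb EW^2)^{1/2}\le(b/12+1)e^{2m}\le NK^{1/4}$.

**Part (c) when $\theta\le0$.** If $|\theta|\le w$, then $Q(\theta/w)\ge-1$. Otherwise $U>4$ and $|Q(\theta/w)|\le U^m$. Thus (12) gives

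$$\mathbb EQ(\theta/w)\ge-1-3\sum_{i\ge4}\big((i+1)e^{-i}\big)^m\ge-2,$$

because $\sum_{i\ge4}(i+1)e^{-i}<1/3$.

By (11) with $u=2$, the indicator in (8) equals one with probability at most $3e^{-2m}$. Since $|\theta|\le B$, we get $\theta\,\mathbb EW^{(2)}\ge-3$. Hence $\theta\,\mathbb EW\ge-5$, which suffices because $\xi=\zeta=0$.

**Part (c) when $\theta>0$.** By (13) and Markov's inequality, $w\le96\alpha$ with probability at least $1/2$. The bounds $\operatorname{arsinh}t\ge t-t^3/6$ and $\theta\le\alpha$ give

$$\operatorname{arsinh}\sqrt{\theta/(96\alpha)}\ge\tfrac1{10}\sqrt{\theta/\alpha}.$$

Since $Q$ is nonnegative and increasing on $[0,\infty)$, (7) yields

$$\mathbb EQ(\theta/w)\ge\tfrac12\sinh^2(\xi/2)\ge\tfrac18e^\xi-\tfrac14.$$

If the indicator in (8) vanishes, then $\theta\le|\hat\theta-\theta|+6\hat\omega$. By (13), this has probability at most $7\omega/\theta$, which is at most $1/2$ when $\theta\ge14\omega$. Hence $\theta\,\mathbb EW^{(2)}\ge e^{2m}\zeta/(2B)$. Adding the two bounds completes the proof. ∎

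## Appendix B. Proof of Lemma 2

Let $x^\circ$ solve (3). Condition on the blocks before round $t$, and suppose that the current center $z$ lies in $\mathcal X$. Given a pair $k$, its last batch is independent of $W_z$. Therefore

$$\mathbb EG_t(x)=\mathbb E_{k\sim\psi}\big[\theta_x(k)\,\mathbb E[W_z\mid k]\big].$$

Lemma 1(a) gives $\mathbb EG_t(x^\circ)\le0$. Lemma 1(b) gives $\operatorname{Var}G_t(x)\le N^2\sqrt K/n$ for each fixed $x\in\mathcal X$. By the Chebyshev and Markov inequalities, the three bounds

$$G_t(x^\circ)\le\tfrac12,\qquad \mathbb EG_t(z)\le G_t(z)+\tfrac12,\qquad \frac Bn\sum_{i\in\text{block }t}|W_{z,i}|\le K \tag{14}$$

hold except with conditional probability $9N^2\sqrt K/n$. The total failure probability over all rounds is at most

$$18J^2N^2/\sqrt K\lesssim K^{-1/10}\log^2K,$$

which is at most $K^{-1/20}$ when $K_0$ is large. Assume from now on that (14) holds in every round with $z\in\mathcal X$.

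**The objective.** Let $\mathcal B$ be the ball of radius $H/K$ about $x^\circ$. By (2), $\mathcal B\subset\mathcal X\subset E_1$. For $x\in\mathcal B$, we have $|Y_{m,i}(x)-Y_{m,i}(x^\circ)|\le B/(2K)$, so (14) gives $G_t(x)\le1$. It follows that the loop never ends early, and that only a cut at an accepted point can remove a point of $\mathcal B$.

A central cut multiplies the volume of the ellipsoid by at most $e^{-1/(4d)}$ (Grötschel et al. 1988, Chapter 3). Hence

$$\frac{\operatorname{vol}E_{J+1}}{\operatorname{vol}\mathcal B}\le(2\sqrt d\,K)^dK^{-2d}<1.$$

Some $x\in\mathcal B$ is therefore removed at an accepted point $z$, and

$$r^\top\hat x\ge r^\top z>r^\top x\ge V^{\rm ALP}-H/K.$$

**The residuals.** At every accepted point, (14) gives $\mathbb EG_t(z)\le3/2$. Lemma 1(c) then yields

$$\mathbb E_\psi e^{\xi_z}\le60,\qquad \mathbb E_\psi\zeta_z\le15Be^{-2m}.$$

If $N/2>\frac18\log K$, then $m>\frac18\log K-2$, so $e^{-2m}\le e^4K^{-1/4}$. Otherwise $m>N/6$ and $b\le2$. In that case $14\omega_z\ge7B$, so $\zeta_z$ vanishes identically. Both cases give (9). ∎

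## Appendix C. Proof of Theorem 1

Work on the event (9), and drop the subscript $\hat x$. By the definition of $\xi$, we have $\theta^+=25\xi^2(\theta^++\omega)/m^2$. Considering the cases $\theta<14\omega$ and $\theta\ge14\omega$ separately gives

$$\theta^+\le375\,\omega\xi^2/m^2+\zeta.$$

Let $\rho\le C\psi$ be a probability distribution. Then $\rho\{\xi>t\}\le\min\{1,60Ce^{-t}\}$, so $\mathbb E_\rho\xi^4\lesssim\log^4C$. By (10) and $L\le N$,

$$\mathbb E_\rho\zeta\lesssim CHK^{-1/4}\le H/N^2\le\kappa HL/N.$$

The Cauchy–Schwarz inequality, together with $m\asymp L$ and $b\asymp N/L$, now gives

$$\mathbb E_\rho\theta^+\lesssim\kappa\Big(\sqrt{\frac{L\,\mathbb E_\rho v}{N}}+\frac{HL}N\Big). \tag{15}$$

Since $v\le16H^2$ and $L\le N$, the right side is $O(\epsilon_{\rm LP})$. The objective bound is part of (9). ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

Put $u=\mathbb E_{\rho^*}\theta^+$. We first bound $\mathbb E_{\rho^*}v$ in terms of $u$. Let $F=V_{\hat x}+2H$, which takes values in $[0,4H]$, and set

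$$R=F(s)-\gamma F(s')=Z+c(k)+2.$$

We have the identity

$$R^2=\big(\gamma^2F(s')^2-F(s)^2\big)+2F(s)R.$$

By (5) with $f=F^2$, the first term has nonpositive expectation under $\rho^*$. Also, $\mathbb E[R\mid k]\le\theta^+(k)+3$. Therefore $\mathbb E_{\rho^*}R^2\le8H(u+3)$. Since $Z^2\le2R^2+18$, it follows that

$$\mathbb E_{\rho^*}v\lesssim H(1+u).$$

Substituting in (15) gives, for a universal constant $c_1$,

$$u\le c_1\kappa\Big(\sqrt{\frac{HL}N}+\sqrt{\frac{uHL}N}+\frac{HL}N\Big).$$

The middle term is at most $u/2+c_1^2\kappa^2HL/(2N)$. If $\kappa\le1$, rearranging gives $Hu\lesssim\epsilon_{\rm val}$. If $\kappa>1$, then $L=N$, because $K\ge C$. In that case $\epsilon_{\rm val}\ge H^2$, and the same bound follows from $u\le4H$.

By (4), (5) and (9),

$$-2H\varepsilon_{\rm app}-H/K\le r^\top\hat x-V^*(\mu)=H\,\mathbb E_{\rho^*}\theta\le Hu. \tag{16}$$

Since $H/K\le\epsilon_{\rm val}$, Theorem 2 follows.

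For the corollary, (16) gives $H\,\mathbb E_{\rho^*}\theta^-\le Hu+2H\varepsilon_{\rm app}+H/K$. The greedy policy satisfies $-\theta(s,\hat\pi(s))\le\theta^-(s,\pi^*(s))$. Thus (5) yields

$$V^{\hat\pi}(\mu)-r^\top\hat x\le DH\,\mathbb E_{\rho^*}\theta^-.$$

Add the upper bound in (16), and note that $D\ge1$. ∎

## Appendix E. Proof of Theorem 3

We construct two distributions of transition probabilities that have different minima but produce almost the same data. The letters $m$ and $w$ are redefined in this appendix.

### E.1. Two Moment-Matched Distributions

**Lemma 3.** *Let $p_0\in(0,1/2]$ and $\Lambda\ge2$, and let $1\le m\le N$ be an integer. Put*

$$w=\frac1{100}\max\Big\{\sqrt{\frac{p_0m}N},\frac mN\Big\},\qquad \tau=w\tanh^2\Big(\frac{\operatorname{arcosh}\sqrt\Lambda}m\Big),\qquad p_1=p_0+\tau.$$

*There are distributions $\nu_i$ on $[p_i,p_0+w]$, for $i=0,1$, with $\nu_i(\{p_i\})\ge1/\Lambda$ and the following property. Let $M_i$ be the law of $N$ tosses of one coin whose bias is drawn from $\nu_i$. Then $\mathrm{TV}(M_0,M_1)\le e^{-m}$, and $M_0=M_1$ if $m=N$.*

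*Proof.* Consider the nodes

$$t_j=\frac{w+\tau}2-\frac{w-\tau}2\cos\frac{j\pi}m,\qquad j=0,\dots,m,$$

which increase from $\tau$ to $w$. For every polynomial $f$ of degree at most $m$, Lagrange interpolation gives

$$f(0)=\sum_j\ell_jf(t_j),\qquad \ell_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j}.$$

Here $\ell_j$ has sign $(-1)^j$, $\ell_0\ge1$ and $\sum_j\ell_j=1$. The polynomial $f(t)=T_m\big(\frac{w+\tau-2t}{w-\tau}\big)$ equals $(-1)^j$ at $t_j$, so

$$\sum_j|\ell_j|=T_m\Big(\frac{w+\tau}{w-\tau}\Big)=\cosh(2\operatorname{arcosh}\sqrt\Lambda)=2\Lambda-1.$$

It follows that

$$\nu_0=\frac1\Lambda\Big(\delta_{p_0}+\sum_{j\text{ odd}}|\ell_j|\delta_{p_0+t_j}\Big),\qquad \nu_1=\frac1\Lambda\sum_{j\text{ even}}\ell_j\delta_{p_0+t_j}$$

are probability distributions with the required supports and atoms. Their first $m$ moments agree, which settles the case $m=N$.

In general, let $q=p_0+w$. The density of $N$ tosses $X_1,\dots,X_N$ of bias $p$, relative to tosses of bias $q$, is

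$$\prod_{l=1}^N\Big(1+\frac{(p-q)(X_l-q)}{q(1-q)}\Big).$$

Expand the product. Terms indexed by different subsets of tosses are orthogonal under bias $q$. Let $\Delta_j=\int(p-q)^j\,d(\nu_0-\nu_1)$, so that $\Delta_j=0$ for $j\le m$ and $|\Delta_j|\le w^j$ for all $j$. By the Cauchy–Schwarz inequality,

$$4\,\mathrm{TV}(M_0,M_1)^2\le\sum_{j>m}\binom Nj\frac{\Delta_j^2}{(q(1-q))^j}.$$

We have $w^2/q\le\min\{w^2/p_0,w\}\le m/(100N)$ and $1-q\ge1/4$. Also, $\binom Nj\le(eN/m)^j$ for $j>m$. The sum is therefore at most $\sum_{j>m}(e/25)^j\le e^{-2m}$. ∎

### E.2. Indistinguishability of the Data

Let $A=\lfloor C/2\rfloor$. Apply Lemma 3 with $\Lambda=A$ and $m=\min\{N,\lceil2\log K\rceil\}$. Since $K\ge10A$, we have $\mathrm{TV}(M_0,M_1)\le1/(10KA)$. Since $m\asymp L$,

$$\tau\gtrsim\min\{1,\kappa\}\Big(\sqrt{\frac{p_0L}N}+\frac LN\Big). \tag{17}$$

If $\kappa>1$, then $L=N$ and $\tau\gtrsim1$.

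Both instances below have $5K^2$ *ordinary* states with $A$ actions each. They also have one or two absorbing states with a single action of cost $1$. The distribution $\mu$ is uniform on the ordinary states. The distribution $\psi$ spreads half of its mass uniformly over ordinary pairs, and half uniformly over absorbing pairs. An ordinary pair $k$ has two known successors. It moves to the absorbing state $\top$ with an unknown probability $p(k)$.

Write $\nu_i=A^{-1}\delta_{p_i}+(1-A^{-1})\nu_i'$. Under hypothesis $i$, each ordinary state independently chooses a uniformly random action and assigns it probability $p_i$. Its other actions receive independent draws from $\nu_i'$. Thus $\min_ap(s,a)=p_i$ at every ordinary state, and each $p(s,a)$ has marginal law $\nu_i$.

The sampled pairs have the same law under both hypotheses. With probability at least $9/10$, no ordinary state is sampled twice. On that event, the transition records of the sampled ordinary pairs are independent with law $M_i$. The two laws of the data are therefore within total variation $1/10+K\,\mathrm{TV}(M_0,M_1)\le1/5$.

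Consequently, every test errs with probability at least $2/5$ under one hypothesis. By averaging, it does so on some fixed MDP in the support of that hypothesis.

**Adaptive queries.** Suppose that $C\ge3\log^2(20K)$, so that $\sqrt A\ge\log(20K)$. Use $\Lambda=\sqrt A$ instead, which preserves (17). At each ordinary state, draw the $A$ probabilities independently from $\nu_i$, conditioned on at least one being $p_i$. The conditioning changes their law in total variation by at most

$$(1-A^{-1/2})^A\le e^{-\sqrt A}\le1/(20K).$$

When the algorithm first queries a state, reveal all $AN$ outcomes at that state. Under each hypothesis, these tables are independent and identically distributed in the order of first query. The two laws of one table are within total variation $A\,\mathrm{TV}(M_0,M_1)+1/(10K)\le1/(5K)$. At most $K$ tables are revealed, so the same testing bound holds.

### E.3. Proof of Part (a)

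Take $p_0=1/2$. Ordinary pairs have cost $1/2$, and their second successor is an absorbing state $\bot$. The basis consists of the constant function and the function that equals $0$ at $\bot$, $1/2$ at ordinary states, and $1$ at $\top$.

Let $y=r^\top x$ be the common value of $V_x$ at ordinary states, and let $h=V_x(\top)$. Then $V_x(\bot)=2y-h$, and an ordinary pair has residual

$$\theta_x(k)=y/H-\tfrac12-\gamma(2p(k)-1)(h-y).$$

Under hypothesis $0$, the pairs with $p(k)=1/2$ have $\psi$-mass at least $1/(2A)\ge1/C$. Hence $\mathrm{Viol}_C(x)\ge y/H-1/2$ for every $x$.

Under hypothesis $1$, put

$$g=\frac{\gamma\tau H^2}{1+2\gamma\tau H}<\frac H2.$$

The point $h=H$, $y=H/2+g$ takes values in $[0,H]$, so it satisfies the constraints at the absorbing states. Its residual at an ordinary pair vanishes when $p(k)=p_1$ and decreases in $p(k)$. It is therefore feasible, and $V^{\rm ALP}\ge H/2+g$.

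Consider the test that selects hypothesis $1$ when $r^\top\hat x>(H+g)/2$. Whenever it errs, the loss in part (a) is at least

$$g/(2H)\gtrsim\min\{1,H\tau\}\gtrsim\min\{1,\epsilon_{\rm LP}\},$$

where the last step uses (17). ∎

### E.4. Proof of Part (b)

Take $p_0=1/H$. Ordinary pairs have cost $0$, and their second successor is the current state. The basis consists of the constant function and the indicator of $\top$. Under hypothesis $i$, we have $V^*(\top)=H$, and every ordinary state has optimal value $f(p_i)$, where

$$f(p)=\frac{\gamma H^2p}{1+\gamma Hp}.$$

Thus $V^*$ is realizable.

No ordinary state can be entered from another state, so its occupancy is at most its mass under $\mu$. Hence $\rho^*\le2A\psi$ on ordinary pairs. At $\top$ we have $\rho^*\le2\psi$. Therefore $\rho^*\le C\psi$.

Finally, (17) gives

$$f(p_1)-f(p_0)=\frac{\gamma H^2\tau}{(1+\gamma)(1+\gamma+\gamma H\tau)}\gtrsim\min\{H,H^2\tau\}\gtrsim\min\{H,\epsilon_{\rm val}\}.$$

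Apply the testing bound to the test that compares the estimate with the midpoint of $f(p_0)$ and $f(p_1)$. This proves part (b). ∎

**The empirical LP.** In the instance of part (b), set every $p(k)$ equal to $1/H$, so that $V^*(\mu)=\gamma H/(1+\gamma)\ge H/3$. A sampled ordinary pair shows no transition to $\top$ with probability $\gamma^N$. Its empirical constraint is then $(1-\gamma)r^\top x\le0$. For fixed $N$, such a constraint appears with probability tending to one as $K\to\infty$. The empirical LP then has value at most zero, and its error is at least $H/3$.
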